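# A Short Proof of the Condition Number Bound for a Multilevel Schwarz Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Daas, Grigori, Jolivet, and Tournier built a hierarchy of spectral coarse spaces for a symmetric positive definite matrix from local symmetric positive semi-definite matrices. They bounded the condition number of the additive Schwarz method, with exact local and coarse solves, on each level of the hierarchy. We give a short, self-contained proof of their theorem under the same hypotheses. The proof removes from an eigenvector of the preconditioned matrix its orthogonal projection on the coarse space, and bounds one Rayleigh quotient of the remainder from both sides. It needs neither the fictitious subspace lemma nor an energy estimate for a coarse component. It also lowers the bound from $(k_c+1)(2+(2k_c+1)k\tau)$ to $(k_c+1)\max\{1,(k_c+1)k\tau\}$, where $k_c$ is the number of colors, $k$ the constant of the local matrices, and $\tau$ the spectral threshold.

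**Key words.** domain decomposition, multilevel, additive Schwarz, spectral coarse space

**AMS subject classifications.** 65F08, 65F10, 65N55

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD). To precondition the system

$$Ax=b,$$

Al Daas, Grigori, Jolivet, and Tournier [3] construct matrices $A_1=A$ and $A_{i+1}=V_i^\top A_iV_i$ for $i=1,\dots,L$. The columns of $V_i$ are a basis of a coarse space obtained from local generalized eigenvalue problems. On level $i$, with $N_i$ subdomains and restriction matrices $R_{i,j}$, their preconditioner is

$$M_i^{-1}=V_iA_{i+1}^{-1}V_i^\top+\sum_{j=1}^{N_i}R_{i,j}^\top\,(R_{i,j}A_iR_{i,j}^\top)^{-1}R_{i,j}.\tag{1.1}$$

Their main result [3, Theorem 5.3] is

$$\kappa(M_i^{-1}A_i)\le (k_{i,c}+1)\bigl(2+(2k_{i,c}+1)k_i\tau_i\bigr).\tag{1.2}$$

Here $k_{i,c}$ is the number of colors of the decomposition. The constant $k_i$ belongs to the local symmetric positive semi-definite (SPSD) matrices that define the coarse space, and $\tau_i$ is a threshold chosen by the user.

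The proof in [3] follows the analysis of the GenEO coarse space [11, 5, 2]. It splits an arbitrary vector into a coarse component and local components, bounds the energy of all of them, and applies the fictitious subspace lemma. The most compact version of this argument known to us is that of Bastian, Scheichl, Seelinger, and Strehlow [4, section 3], which reaches the same constant. Abstract treatments are given in [1, 10]. For $k_i=1$ and $\tau_i>1$, the theory of [10] gives the lower eigenvalue bound $1/((2k_{i,c}+1)\tau_i)$, see [6, Theorem 3]. The analyses in [9, 7] take other routes, but they treat multiplicative coarse corrections rather than (1.1).

Our proof starts from the eigenvalue equation. Write the preconditioned matrix as $P_0+H$, where $P_0$ is the coarse projection and $H$ is the one-level operator. If $(P_0+H)u=\lambda u$, then

$$u-P_0u=\bigl(H+(1-\lambda)I\bigr)u.$$

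The left-hand side is orthogonal to the coarse space, so its Rayleigh quotient for $H$ cannot be small. For $\lambda<1$, the right-hand side shows that the same quotient is at most $(k_{i,c}+1)\lambda$. Hence $\lambda$ cannot be small.

The first of these two facts is the known estimate for deflated Schwarz methods, and we reprove it in full. Our contribution is the use of the second fact in place of the stable two-level decomposition. We have not seen this step in the literature on spectral coarse spaces. Sharp lower bounds based on the coarse projector were studied for augmented matrix preconditioners by Larin and Padiy [8]. We have not compared their estimate with ours, and we claim no priority for the step as an abstract matrix inequality.

Section 2 recalls the projection form of (1.1). Sections 3 and 4 recall the coarse spaces and the partitioning of [3]. Section 5 shows that the local matrices pass from one level to the next, proves the bound, and compares the proof with earlier ones. The only outside results used are the spectral theorem and the Cauchy–Schwarz inequality.

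**Context and notation.** The matrix $A_i$ is SPD of order $n_i$. Its indices are covered by overlapping subdomains $\Omega_{i,j}$, $j=1,\dots,N_i$, and $R_{i,j}=I_{n_i}(\Omega_{i,j},:)$. Two subdomains are neighbors if they intersect. A partition of unity is a family of non-negative diagonal matrices $D_{i,j}$ with

$$\sum_{j=1}^{N_i}R_{i,j}^\top D_{i,j}R_{i,j}=I_{n_i}.\tag{1.3}$$

We write $k_{i,c}$ for the least number of colors such that the spaces $\operatorname{range}(R_{i,j}^\top)$ of any one color are mutually $A_i$-orthogonal. The condition number $\kappa$ is the ratio of the extreme eigenvalues, and $X\preceq Y$ means that $Y-X$ is SPSD.

When an argument concerns a single level $i$, we drop that index and set

$$\langle x,y\rangle=x^\top A_iy,\qquad \|x\|^2=\langle x,x\rangle .$$

Orthogonality and self-adjointness in $\mathbb R^{n_i}$ refer to this inner product.

## 2. Background

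Fix a level. If $W$ has full column rank, then $W(W^\top AW)^{-1}W^\top A$ is the orthogonal projection on $\operatorname{range}(W)$. Let $P_0$ be this projection for $W=V$, and $P_j$ the one for $W=R_j^\top$. If the coarse space is trivial, then $P_0=0$. By (1.1),

$$M^{-1}A=P_0+H,\qquad H=\sum_{j=1}^NP_j .$$

The following coloring argument is classical, see [12, Chapter 2].

**Lemma 2.1.** *The operators $H$ and $M^{-1}A$ are self-adjoint. Their eigenvalues lie in $[0,k_c]$ and $[0,k_c+1]$, respectively.*

*Proof.* The projections $P_j$ of one color have mutually orthogonal ranges, so their sum is an orthogonal projection. Thus $H$ is a sum of $k_c$ orthogonal projections, and $M^{-1}A$ is a sum of $k_c+1$. ∎

## 3. The class of coarse spaces

We restate [3, Definitions 3.1 and 3.2], which extend constructions from [11, 2].

**Definition 3.1** (local SPSD matrices). SPSD matrices $\tilde A_{i,j}\in\mathbb R^{n_i\times n_i}$, $j=1,\dots,N_i$, are *local SPSD (LSPSD) matrices of $A_i$ with constant $k_i>0$* if

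- the rows of $\tilde A_{i,j}$ with index outside $\Omega_{i,j}$ vanish,
- $\sum_{j=1}^{N_i}\tilde A_{i,j}\preceq k_iA_i$.

Set $B_{i,j}=R_{i,j}\tilde A_{i,j}R_{i,j}^\top$. By symmetry, the first condition says that $\tilde A_{i,j}=R_{i,j}^\top B_{i,j}R_{i,j}$.

**Definition 3.2** (coarse space). Let $\tau_i>0$ and $G_{i,j}=D_{i,j}R_{i,j}A_iR_{i,j}^\top D_{i,j}$. Let $\tilde P_{i,j}$ be the projection on $\operatorname{range}(B_{i,j})$ parallel to $\ker(B_{i,j})$. From the eigenpairs $(\mu,\phi)$ of

$$\tilde P_{i,j}G_{i,j}\tilde P_{i,j}\,\phi=\mu B_{i,j}\phi,\qquad \phi\in\operatorname{range}(B_{i,j}),\tag{3.1}$$

form the spaces

$$Z_{i,j}=\ker(B_{i,j})\oplus\operatorname{span}\{\phi:\mu>\tau_i\},\qquad \mathcal S_i=\sum_{j=1}^{N_i}R_{i,j}^\top D_{i,j}Z_{i,j}.\tag{3.2}$$

The columns of $V_i$ are a basis of the *coarse space* $\mathcal S_i$.

In [3], the space $Z_{i,j}$ retains from $\ker(B_{i,j})$ only a complement of $\ker(B_{i,j})\cap\ker(G_{i,j})$. Since $\ker(G_{i,j})=\ker(D_{i,j})$, both conventions give the same $\mathcal S_i$, and hence the same $M_i$. We do not need the sum defining $\mathcal S_i$ to be direct.

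## 4. Partitioning of the coarser levels

Following [3, section 4], choose each column of $V_i$ in one of the spaces $R_{i,p}^\top D_{i,p}Z_{i,p}$. Let $e_{i,p}$ be the set of indices of the columns that come from subdomain $p$. Partition $\{1,\dots,N_i\}$ into *superdomains* $\mathcal G_{i,1},\dots,\mathcal G_{i,N_{i+1}}$.

The subdomain $\Omega_{i+1,j}$ consists of the blocks $e_{i,l}$ with $l\in\mathcal G_{i,j}$, together with one layer of overlap in the graph of $A_{i+1}$. In this graph, the blocks of neighboring subdomains count as adjacent. Thus

$$e_{i,p}\subset\Omega_{i+1,j}\quad\text{whenever }\Omega_{i,p}\cap\Omega_{i,l}\neq\emptyset\text{ for some }l\in\mathcal G_{i,j}.\tag{4.1}$$

Property (4.1) is also the one invoked in the proof of [3, Proposition 5.1]. We state it explicitly because entries of $A_{i+1}$ that happen to vanish must not be allowed to shrink the overlap. It is used only in Proposition 5.1, and is not a hypothesis of Theorem 5.3.

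## 5. LSPSD matrices and the condition number on each level

We first check that the construction can be repeated with the same constant. The statement and its argument are those of [3, Proposition 5.1].

**Proposition 5.1.** *Let $\tilde A_{i,l}$ be LSPSD matrices of $A_i$ with constant $k_i$, and let level $i+1$ be partitioned as in section 4. Then*

$$\tilde A_{i+1,j}=\sum_{l\in\mathcal G_{i,j}}V_i^\top\tilde A_{i,l}V_i,\qquad j=1,\dots,N_{i+1},$$

*are LSPSD matrices of $A_{i+1}$ with constant $k_{i+1}=k_i$.*

*Proof.* These matrices are SPSD, and their sum is $V_i^\top(\sum_l\tilde A_{i,l})V_i\preceq k_iA_{i+1}$. Let $m\notin\Omega_{i+1,j}$. By (4.1), the $m$th column $v$ of $V_i$ vanishes on $\Omega_{i,l}$ for every $l\in\mathcal G_{i,j}$. Hence $v^\top\tilde A_{i,l}=0$ for these $l$, and row $m$ of $\tilde A_{i+1,j}$ is zero. ∎

We now fix a level, with any LSPSD matrices and the coarse space (3.2). The next lemma is the usual estimate for the deflated method, cf. [12, Theorem 2.13] and [10, Lemma 2]. Its proof combines the spectral truncation of [11] with the Cauchy–Schwarz step familiar from P.-L. Lions's lemma.

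**Lemma 5.2.** *If $q$ is orthogonal to $\mathcal S$, then $\|q\|^2\le k\tau\,\langle Hq,q\rangle$.*

*Proof.* Fix $j$. Since $B_j$ is positive definite on its range, that range has a basis of eigenvectors of (3.1) with $\phi_l^\top B_j\phi_m=\delta_{lm}$ and $\phi_l^\top G_j\phi_m=\mu_m\delta_{lm}$. Write $R_jq=z+\sum_mb_m\phi_m$ with $z\in\ker(B_j)$, and set $w_j=R_j^\top D_j\sum_{\mu_m\le\tau}b_m\phi_m$. Then $R_j^\top D_jR_jq-w_j\in\mathcal S$, and

$$\|w_j\|^2=\sum_{\mu_m\le\tau}\mu_mb_m^2\le\tau\sum_mb_m^2=\tau\,q^\top\tilde A_jq.\tag{5.1}$$

Summing over $j$ gives $\sum_j\|w_j\|^2\le k\tau\|q\|^2$. Using (1.3), $q\perp\mathcal S$, and $w_j=P_jw_j$, we obtain

$$\|q\|^2=\sum_{j=1}^N\langle q,w_j\rangle=\sum_{j=1}^N\langle P_jq,w_j\rangle\le\Bigl(\sum_{j=1}^N\|P_jq\|^2\Bigr)^{1/2}\sqrt{k\tau}\,\|q\|.\tag{5.2}$$

The sum in parentheses equals $\langle Hq,q\rangle$. ∎

**Theorem 5.3.** *Let $\tilde A_{i,j}$ be LSPSD matrices of $A_i$ with constant $k_i$, let $\tau_i>0$, and let $M_i$ be the preconditioner (1.1) with the coarse space (3.2). Every eigenvalue $\lambda$ of $M_i^{-1}A_i$ satisfies*

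$$\min\Bigl\{1,\frac1{(k_{i,c}+1)k_i\tau_i}\Bigr\}\le\lambda\le k_{i,c}+1 .$$

*Consequently*

$$\kappa(M_i^{-1}A_i)\le(k_{i,c}+1)\max\{1,(k_{i,c}+1)k_i\tau_i\},\tag{5.3}$$

*and in particular (1.2) holds.*

*Proof.* Lemma 2.1 gives $0\le\lambda\le k_c+1$, so it remains to treat $\lambda<1$. Let $(P_0+H)u=\lambda u$ with $u\ne0$, and set

$$q=u-P_0u=\bigl(H+(1-\lambda)I\bigr)u .$$

The first expression shows that $q\perp\mathcal S$, so that $\langle Hu,q\rangle=\langle\lambda u-P_0u,q\rangle=\lambda\|q\|^2$.

Take coordinates in an orthonormal eigenbasis of $H$, with eigenvalues $h_m\in[0,k_c]$. The second expression reads $q_m=(h_m+1-\lambda)u_m$, where $0<h_m+1-\lambda\le k_c+1$. Hence $q\neq0$ and $q_m^2\le(k_c+1)u_mq_m$. Multiplying by $h_m$ and summing gives

$$\langle Hq,q\rangle\le(k_c+1)\langle Hu,q\rangle=(k_c+1)\lambda\,\|q\|^2.\tag{5.4}$$

Lemma 5.2 now yields $1\le k\tau(k_c+1)\lambda$. This proves the lower bound and (5.3). Finally, (1.2) follows from $\max\{1,(k_c+1)k\tau\}<2+(2k_c+1)k\tau$. ∎

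If LSPSD matrices with constant $k_1$ are given on the first level, Proposition 5.1 supplies them on all the others. For the hierarchy of [3], the bound (5.3) therefore holds with $k_i=k_1$ for $i=1,\dots,L$. As in [3], it is a statement about each level, with the exact inverse $A_{i+1}^{-1}$ in (1.1).

Table 5.1 lists the steps of the proof next to those of [3] and [4]. The coloring bound and the local truncation are common to all three. The earlier proofs must also construct a coarse component and bound its energy, which requires a strengthened triangle inequality for sums of local vectors. They then pass the whole decomposition to an abstract lemma. Here the coarse terms drop out by orthogonality, only the Cauchy–Schwarz line (5.2) remains of the abstract lemma, and the single added step is (5.4).

*Table 5.1. Steps in three proofs of the bound on one level.*

| Step | In [3] | In [4] | Here |
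|---|---|---|---|
| Coloring bound | Lemma 2.3 | Lemma 3.2 | Lemma 2.1 |
| Local spectral truncation | Lemma 2.5 | Lemmas 3.15, 3.19 | (5.1) |
| Construction of a coarse component | Theorem 5.2 | (3.10) | not needed |
| Energy of the coarse component | Lemma 2.4 | Lemmas 3.9, 3.17 | not needed |
| Passage to the smallest eigenvalue | Lemma 2.1 (quoted) | Lemma 3.4 (quoted) | (5.2), (5.4) |

## 6. Conclusion

The condition number bound of [3] follows from the coloring bound and two estimates of one Rayleigh quotient. Take an eigenvector with eigenvalue $\lambda<1$, and let $q$ be its part orthogonal to the coarse space. Then

$$\frac1{k\tau}\le\frac{\langle Hq,q\rangle}{\|q\|^2}\le(k_c+1)\lambda .$$

The left inequality comes from the definition of the coarse space, and the right one from the eigenvalue equation. The argument covers all LSPSD matrices, partitions of unity, and thresholds admitted in [3], and gives a smaller bound in every case.

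## References

Numbered statements in [4, 6, 10] refer to the 2021 arXiv versions.

[1] E. Agullo, L. Giraud, and L. Poirel, *Robust preconditioners via generalized eigenproblems for hybrid sparse linear solvers*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 417–439.

[2] H. Al Daas and L. Grigori, *A class of efficient locally constructed preconditioners based on coarse spaces*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 66–91.

[3] H. Al Daas, L. Grigori, P. Jolivet, and P.-H. Tournier, *A multilevel Schwarz preconditioner based on a hierarchy of robust coarse spaces*, preprint hal-02151184, 2019.

[4] P. Bastian, R. Scheichl, L. Seelinger, and A. Strehlow, *Multilevel spectral domain decomposition*, arXiv:2106.06404, 2021.

[5] V. Dolean, P. Jolivet, and F. Nataf, *An Introduction to Domain Decomposition Methods: Algorithms, Theory, and Parallel Implementation*, SIAM, Philadelphia, 2015.

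[6] L. Gouarin and N. Spillane, *Fully algebraic domain decomposition preconditioners with adaptive spectral bounds*, Electron. Trans. Numer. Anal., 60 (2024), pp. 169–196; arXiv:2106.10913.

[7] O. A. Krzysik, B. S. Southworth, and H. Al Daas, *Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids*, arXiv:2606.18404, 2026.

[8] M. R. Larin and A. Padiy, *On the theory of the generalized augmented matrix preconditioning method*, Sib. Zh. Vychisl. Mat., 7 (2004), pp. 335–343.

[9] F. Nataf and E. Parolin, *Coarse spaces for non-symmetric two-level preconditioners based on local extended generalized eigenproblems*, arXiv:2404.02758, 2024.

[10] N. Spillane, *An abstract theory of domain decomposition methods with coarse spaces of the GenEO family*, arXiv:2104.00280, 2021; later titled *GenEO spectral coarse spaces in SPD domain decomposition*.

[11] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, and R. Scheichl, *Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps*, Numer. Math., 126 (2014), pp. 741–770.

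[12] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.
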